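# Necessary and sufficient conditions for the stability of the optimal value and the optimal set in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems in a Banach space with lower semicontinuous data, arbitrarily many inequality constraints and a closed constraint set. The functions are perturbed uniformly on bounded sets, and the set in the Attouch–Wets sense. Dinh, Goberna and López gave a sufficient condition, based on compact sublevel sets, for the continuity of the optimal value and the upper semicontinuity of the optimal set mapping. For problems with finite value, we replace it by necessary and sufficient conditions on the nominal data. This is done in three parameter spaces: convex problems, nonconvex problems with uniformly bounded constraint sets, and (for compact optimal sets) quasiconvex problems. In the first two spaces we also characterize the upper semicontinuity of the optimal set mapping alone, with no constraint qualification. In the convex case the optimal set may be unbounded.

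## 1. Introduction

Let $X\neq\{\theta\}$ be a real Banach space, with zero $\theta$, and let $T$ be any index set. We study the problem

$$\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T;\quad x\in C,$$

where $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc) and $C$ is nonempty and closed. We identify (P) with $\pi=(f,\sigma)$, where $\sigma=\{f_t,\ t\in T;\ C\}$, and denote by $\Pi$ the space of all these parameters. Put $g:=\sup_t f_t$, with $g\equiv-\infty$ if $T=\emptyset$. The feasible set, optimal value, optimal set and sublevel sets are

$$\mathcal F(\sigma)=\{x\in C:g(x)\le0\},\qquad \vartheta(\pi)=\inf f(\mathcal F(\sigma)),$$

$$\mathcal F^{opt}(\pi)=\{x\in\mathcal F(\sigma):f(x)=\vartheta(\pi)<+\infty\},\qquad \mathcal L(\pi,\mu)=\{x\in\mathcal F(\sigma):f(x)\le\mu\}.$$

Unlike [8], we do not call a point optimal when its value is $+\infty$. This makes no difference near a problem at which $\vartheta$ is finite and upper semicontinuous (usc).

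*Throughout the paper the nominal problem $\pi$ has finite value $v:=\vartheta(\pi)$, and $S:=\mathcal F^{opt}(\pi)$.*

The main theorem of Dinh, Goberna and López [8, Theorem 8] states that $\vartheta$ is continuous and $\mathcal F^{opt}$ is usc at $\pi$ under three assumptions: $f$ is usc, $\mathcal F$ is lsc at $\sigma$, and $\mathcal L$ is uniformly compact-bounded at $(\pi,v)$. The last one means that a single compact set contains $\mathcal L(\pi',\mu)$ for all $(\pi',\mu)$ near $(\pi,v)$.

On the whole of $\Pi$, neither this last assumption nor the conclusion can hold (Proposition 1), so some restriction of the parameter space is unavoidable. We work in the following subspaces:

- $\Pi_c$: the functions and the set $C$ are convex;
- $\Pi_q$: the functions are quasiconvex and $C$ is convex;
- $\Pi_r$: $\sup_{x\in C}\|x\|<r$, for a fixed $r>0$, and no convexity is required.

Even in these spaces, uniform compact-boundedness fails whenever $\dim X=\infty$ and $f,g$ are usc.

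Our first objective is an exact version of [8, Theorem 8]. Theorem 4 shows that, in each of the three spaces, its conclusion holds with $S$ compact if and only if $\pi$ satisfies an explicit qualification condition and every asymptotically feasible minimizing sequence has a convergent subsequence. In $\Pi_c$ it is enough to test feasible sequences, and $\vartheta$ is then Lipschitz near $\pi$.

Our second objective is to remove both the compactness of $S$ and the qualification. Theorems 5 and 6 characterize the upper semicontinuity of $\mathcal F^{opt}$ in $\Pi_r$ and in $\Pi_c$. The convex criterion consists of a condition of Palais–Smale type and the boundedness of a certain relative boundary of $S$. Theorem 7 gives it a geometric form in several cases, which include $\dim X<\infty$ and $g$ usc. The criterion involves the individual constraints, and necessarily so: two convex problems in $\mathbb R^2$ with the same $T$, $f$, $g$ and $C$ can behave differently (Example 3).

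### 1.1. Antecedents

Table 1 lists the closest works.

| Ref. | Year | $X$ | Problems |
|---|---|---|---|
| [3], [4] | 1991, 1992 | Banach | convex, Attouch–Wets perturbations |
| [16] | 1993 | metric | abstract constraints |
| [15] | 1994 | Banach | constrained convex |
| [6] | 1999 | $\mathbb R^n$ | linear semi-infinite |
| [14] | 2003 | $\mathbb R^n$ | finite-valued convex semi-infinite |
| [8] | 2012 | Banach | (P) |
| [13] | 2015 | Hausdorff | abstract parametric |
| [7] | 2026 | $\mathbb R^n$ | abstract parametric, sequential perturbations |

*Table 1*

The general parametric results, [5, Proposition 4.4] and its extension by Feinberg and Kasyanov [13, Theorem 7], require compactness of sublevel sets. The results of [7] are finite-dimensional.

The link between convergence of minimizing sequences and continuous dependence on the data is a classical theme of well-posedness theory [3], [15], [16], and our condition (W) is a generalized well-posedness of that kind. For convex data, the sufficiency of a qualification together with well-posedness is in the spirit of Beer and Lucchetti [4] and of Azé and Penot [1]. The qualification itself is of Robinson's type [17]. The alternative in Corollary 2 between Slater's condition and $S=\mathcal F(\sigma)$ has a counterpart for linear problems [6].

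To our knowledge, the equivalences below are new for problem (P) with all data perturbed, in particular those for noncompact optimal sets. Three earlier ideas lie behind §7: the compactness of the active boundary of a usc mapping [9], the bounded-boundary condition of Ernst and Théra for approximate minimizers [12], and the smallest convex extension of a function [10].

### 1.2. Organization

§2 collects the tools and §3 describes the parameter spaces. §4 and §5 treat the upper and the lower semicontinuity of $\vartheta$. §6 contains the exact version of [8, Theorem 8] and the results for $\Pi_r$. §7 characterizes the upper semicontinuity of $\mathcal F^{opt}$ in $\Pi_c$.

## 2. Preliminaries

We write $B$ for the closed unit ball, $d_E$ and $\delta_E$ for the distance and indicator functions of a set $E$, and $[h\le\alpha]$, $[h<\alpha]$ for sublevel sets. We put $\operatorname{cone}E:=\bigcup_{\lambda>0}\lambda E$, without adding the origin. A closed set is *boundedly compact* if its bounded closed subsets are compact. Recall that a proper lsc convex function is bounded below on bounded sets.

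We use the following two published results.

*Attouch–Wets convergence* [2, Corollary 3.1.8]. For nonempty closed sets, $d_{C_n}\to d_C$ uniformly on bounded sets if and only if, for every $R>0$, both $\sup_{C_n\cap RB}d_C$ and $\sup_{C\cap RB}d_{C_n}$ tend to $0$ (an empty supremum being $0$ here). We then write $C_n\to C$.

*Ekeland's principle* [11]. Let $h$ be lsc and bounded below on a closed set $E$, let $x\in E\cap\operatorname{dom}h$, and let $\alpha>0$. Then some $z\in E$ satisfies $h(z)+\alpha\|z-x\|\le h(x)$ and minimizes $h+\alpha\|\cdot-z\|$ on $E$.

A set-valued mapping $\mathcal S$ from a metric space to $X$ is usc at $p$, in the sense of Berge, if each open set containing $\mathcal S(p)$ contains $\mathcal S(p')$ for all $p'$ near $p$. The following criterion is standard.

**Lemma 1.** *$\mathcal S$ is usc at $p$ if and only if every sequence $z_n\in\mathcal S(p_n)\setminus\mathcal S(p)$ with $p_n\to p$ has a cluster point in $\mathcal S(p)$.*

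*Proof.* If such a sequence has no cluster point in $\mathcal S(p)$, the open set $X\setminus\operatorname{cl}\{z_n:n\in\mathbb N\}$ violates the definition. Conversely, if an open set $W\supset\mathcal S(p)$ violates it, choose $p_n\to p$ and $z_n\in\mathcal S(p_n)\setminus W$. ∎

The next lemma uses the iteration of the open mapping theorem, as in [17].

**Lemma 2.** *Let $A$ and $C'$ be closed convex sets, with $A$ bounded. Suppose that $w_0+\rho B\subset\operatorname{cl}(A-E)$ and $\sup_E d_{C'}<\rho/4$ for some set $E$ and some $\rho>0$. Then $w_0+\frac\rho2B\subset A-C'$.*

*Proof.* Fix $w\in w_0+\frac\rho2B$. Then $\frac\rho2B\subset A-C'-w+\frac\rho4B$. Starting from $e_0=\theta$, choose $a_j\in A$, $c_j\in C'$ and $e_{j+1}\in\frac\rho2B$ with
$$e_j=a_j-c_j-w+\tfrac12e_{j+1},\qquad j\ge0 .$$
The sequences $(a_j)$ and $(c_j)$ are bounded. Multiplying by $2^{-j-1}$ and summing gives $w=\sum2^{-j-1}a_j-\sum2^{-j-1}c_j\in A-C'$. ∎

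## 3. The parameter spaces

The data of $\pi'$ and $\pi_n$ are denoted by $f',f'_t,g',C'$ and $f^n,f^n_t,g^n,C_n$. Let
$$d_k(h,h')=\sup_{kB}|h-h'|,\qquad d(h,h')=\sum_{k\ge1}2^{-k}\min\{1,d_k(h,h')\},$$
where equal infinite values have difference $0$. The metric of [8] is
$$d(\pi,\pi')=\max\{d(f,f'),\ \sup_t d(f_t,f'_t),\ d(d_C,d_{C'})\}.$$
Define $d_k(\pi,\pi')$ in the same way. Then

$$2^{-k}\min\{1,d_k(\pi,\pi')\}\le d(\pi,\pi')\le d_k(\pi,\pi')+2^{-k}.\tag{3.1}$$

Hence $\pi_n\to\pi$ if and only if $d_k(\pi,\pi_n)\to0$ for all $k$. The symbol $\Pi_\diamond$ stands for any of $\Pi_c,\Pi_q,\Pi_r$. Continuity properties are always relative to the space under consideration.

We associate with $\pi$ the set $D:=[f<+\infty]\cap[g<+\infty]$ and the residuals
$$\varphi:=\max\{f-v,\ g,\ d_C\},\qquad \psi:=\max\{g,\ d_C\}+\delta_{\operatorname{dom}f}.$$
The function $\varphi$ is lsc, has infimum $0$, and vanishes exactly on $S$. Thus, if $\varphi(x_n)\to0$, all cluster points of $(x_n)$ lie in $S$.

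If $\pi_n\to\pi$ and $x_n\in\mathcal F(\sigma_n)\cap\operatorname{dom}f^n$ is a bounded sequence, then

$$\psi(x_n)\to0\quad\text{and}\quad f(x_n)-f^n(x_n)\to0 .\tag{3.2}$$

For $\varepsilon>0$ consider the relaxed system $\sigma^\varepsilon:=\{f_t-\varepsilon,\ t\in T;\ [d_C\le\varepsilon]\}$. The problem $(f,\sigma^\varepsilon)$ is within $\varepsilon$ of $\pi$. If $\pi\in\Pi_\diamond$, it belongs to $\Pi_\diamond$ for small $\varepsilon$. Moreover,

$$\mathcal L((f,\sigma^\varepsilon),v+\varepsilon)=[\varphi\le\varepsilon].\tag{3.3}$$

**Proposition 1.** *(i) Relative to $\Pi$, $\vartheta$ is not lsc at $\pi$ and $\mathcal L$ is not uniformly compact-bounded at $(\pi,v)$.*

*(ii) If $\pi\in\Pi_\diamond$, $\dim X=\infty$ and $f,g$ are usc, then $\mathcal L$ is not uniformly compact-bounded at $(\pi,v)$ relative to $\Pi_\diamond$.*

*Proof.* (i) Take $\|z_n\|\to\infty$. Add $z_n$ to $C$, and replace the value of each function $h\in\{f,f_t\}$ at $z_n$ by $\min\{h(z_n),-n\}$. Lowering a value at one point preserves lower semicontinuity. We obtain $\pi_n\to\pi$ in $\Pi$ with $z_n\in\mathcal L(\pi_n,-n)$, which proves both claims.

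(ii) The set (3.3) contains the nonempty open set $[\varphi<\varepsilon]$. ∎

**Lemma 3.** *Let $\sigma_n\to\sigma$, $x_n\in\mathcal F(\sigma_n)\cap\operatorname{dom}f$ and $\vartheta(f,\sigma_n)>-\infty$. Suppose that either $\eta_n:=f(x_n)-\vartheta(f,\sigma_n)\to0$ or $\operatorname{diam}(\mathcal F(\sigma_n)\cap\operatorname{dom}f)\to0$. Then there are lsc functions $f^n\to f$, convex if $f$ is, and points $z_n\in\mathcal F^{opt}(f^n,\sigma_n)$ with $\|z_n-x_n\|\to0$ and $f(z_n)\le f(x_n)$.*

*Proof.* Apply Ekeland's principle on $\mathcal F(\sigma_n)$, with $\alpha_n=\sqrt{\eta_n}+1/n$ in the first case and $\alpha_n=1/n$ in the second. Put $f^n=f+\alpha_n(\|\cdot-z_n\|-\|z_n\|)$. Then $d_k(f,f^n)\le k\alpha_n$. ∎

**Lemma 4.** *Let $\pi\in\Pi_\diamond$, and let $[\varphi\le2\varepsilon]$ be bounded for some $\varepsilon>0$. Then there is $k$ such that $\mathcal L(\pi',v+\varepsilon)\subset kB$ for all $\pi'\in\Pi_\diamond$ near $\pi$.*

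*Proof.* This is trivial in $\Pi_r$. Otherwise choose $k$ with $[\varphi\le2\varepsilon]\subset\operatorname{int}kB$, and let $d_k(\pi,\pi')<\varepsilon$. The set $[\max\{f'-v,g',d_{C'}\}\le\varepsilon]$ is convex and contains $\mathcal L(\pi',v+\varepsilon)$. It meets $kB$ because $\inf\varphi=0$, and it contains no point of norm $k$. Hence it lies in $kB$. ∎

## 4. Upper semicontinuity of the optimal value function

Consider the condition

$$\text{(Q)}\qquad \operatorname{cone}\big(([f<\mu]\cap[g<0])-C\big)=X\quad\text{for every }\mu>v,$$

and the value
$$v^+:=\inf\{\mu\in\mathbb R:\ x+\varepsilon B\subset[f\le\mu]\cap[g\le-\varepsilon]\text{ for some }x\in C,\ \varepsilon>0\}\in[v,+\infty].$$

**Definition 1.** A problem is *qualified in $\Pi_c$* or *in $\Pi_q$* if (Q) holds. It is *qualified in $\Pi_r$* if $v^+=v$.

**Remark 1.** For $\pi\in\Pi_c$, (Q) is equivalent to

$$\operatorname{cone}\big((\operatorname{dom}f\cap[g<0])-C\big)=X.\tag{4.1}$$

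Indeed, take $x_0\in\mathcal F(\sigma)$ with $f(x_0)<\mu$. If $y\in\operatorname{dom}f\cap[g<0]$, $c\in C$ and $\tau>0$ is small, then $\tau(y-c)$ is the difference of $x_0+\tau(y-x_0)\in[f<\mu]\cap[g<0]$ and $x_0+\tau(c-x_0)\in C$.

**Theorem 1.** *Let $\pi\in\Pi_\diamond$. Then $\vartheta$ is usc at $\pi$ if and only if $\pi$ is qualified in $\Pi_\diamond$. In $\Pi_r$ one has, more precisely, $\limsup_{\pi'\to\pi}\vartheta(\pi')=v^+$.*

*Proof.* We begin with $\Pi_c$ and $\Pi_q$. Fix $\mu>v$ and put $E=([f<\mu]\cap[g<0])-C$.

If $\vartheta$ is usc at $\pi$, there is $\varepsilon>0$ such that $(f,\{f_t+\varepsilon;\ C+w\})$ has value less than $\mu$ for all $w\in\varepsilon B$. Hence $\varepsilon B\subset E$, and (Q) follows.

Conversely, assume (Q). Put
$$A_m=[f\le\mu]\cap[g\le-1/m]\cap mB,\qquad M_m=\operatorname{cl}(A_m-(C\cap mB)).$$
The sets $M_m$ are closed, convex and increasing. Their union contains $E$, and $\theta\in E$, so $X=\bigcup_m mM_m$. By Baire's theorem some $M_m$ has an interior point $a$. A later one also contains $-\tau a$ for some $\tau>0$. Thus $\rho B\subset M_m$ for some $m$ and some $\rho\in\,]0,1/m]$.

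If $d_m(\pi,\pi')<\rho/4$, Lemma 2 and the definition of $A_m$ give

$$\tfrac\rho2B\subset A_m-C',\qquad g'\le-\tfrac\rho2\ \text{ and }\ f'\le\mu+d_m(\pi,\pi')\ \text{ on }A_m.\tag{4.2}$$

In particular $A_m$ meets $C'$, and $\vartheta(\pi')\le\mu+d_m(\pi,\pi')$. So $\vartheta$ is usc at $\pi$.

Now consider $\Pi_r$. Suppose that $x\in C$ and $x+\varepsilon B\subset[f\le\mu]\cap[g\le-\varepsilon]$. For $\pi'$ near $\pi$, the set $C'$ meets this ball, and the common points are feasible for $\pi'$. Hence $\limsup\vartheta(\pi')\le v^+$.

For the reverse inequality, let $\mu<v^+$ and $\varepsilon>0$. Every point of $C$ is within $\varepsilon$ of a point of
$$([f>\mu]\cup[g>-\varepsilon])\cap[d_C\le\varepsilon].$$
Let $C'$ be a maximal $\varepsilon$-separated subset of this set. It is closed, and its Hausdorff distance to $C$ is at most $2\varepsilon$. So $\pi'=(f,\{f_t+\varepsilon;\ C'\})$ is within $2\varepsilon$ of $\pi$, and lies in $\Pi_r$ for small $\varepsilon$. Its feasible points satisfy $g\le-\varepsilon$, and hence $f>\mu$. Thus $\vartheta(\pi')\ge\mu$. ∎

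For convex problems, (4.2) also allows us to restore feasibility.

**Lemma 5.** *Let $\pi\in\Pi_c$ satisfy (Q). There are $m\in\mathbb N$ and $\rho\in\,]0,1]$ with the following property. If $\pi'\in\Pi_c$, $d_m(\pi,\pi')<\rho/4$ and $\max\{g'(x),d_{C'}(x)\}<\varepsilon$, then some $a\in mB$ satisfies $f'(a)\le v+2$ and*
$$\hat x:=(1-\lambda)x+\lambda a\in\mathcal F(\sigma'),\qquad\text{where }\lambda:=\frac{2\varepsilon}{2\varepsilon+\rho}.$$

*Proof.* Use (4.2) with $\mu=v+1$. Take $c\in C'$ with $\|c-x\|\le\varepsilon$, and write $\frac{\rho}{2\varepsilon}(c-x)=a-c'$ with $a\in A_m$ and $c'\in C'$. Then $\hat x=(1-\lambda)c+\lambda c'\in C'$, and $g'(\hat x)\le(1-\lambda)\varepsilon-\lambda\rho/2=0$. ∎

We record two consequences for $\pi'=\pi$. If $\psi(x)<\varepsilon$, then $v\le(1-\lambda)f(x)+\lambda(v+2)$, that is, $f(x)\ge v-4\varepsilon/\rho$. Therefore

$$\lim_{\varepsilon\downarrow0}\vartheta(f,\sigma^\varepsilon)=v.\tag{4.3}$$

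If $\varphi(x)<\varepsilon$, then

$$\hat x\in\mathcal L(\pi,v+\varepsilon+4\varepsilon/\rho)\quad\text{and}\quad\|x-\hat x\|\le\frac{2\varepsilon}\rho(\|\hat x\|+m).\tag{4.4}$$

## 5. Lower semicontinuity of the optimal value function

**Theorem 2.** *Let $\pi\in\Pi_\diamond$. If (4.3) holds and $[\varphi\le\varepsilon]$ is bounded for some $\varepsilon>0$, then $\vartheta$ is lsc at $\pi$. The converse holds in $\Pi_c$ and in $\Pi_r$.*

*Proof.* Assume both conditions. Suppose that $\pi_n\to\pi$ and $x_n\in\mathcal L(\pi_n,v-\eta)$ for some $\eta>0$. By Lemma 4, $(x_n)$ is bounded. Then (3.2) gives $\vartheta(f,\sigma^\varepsilon)\le v-\eta$ for all $\varepsilon>0$, contrary to (4.3).

Conversely, lower semicontinuity gives (4.3), since $\vartheta(f,\sigma^\varepsilon)\le v$. Boundedness is automatic in $\Pi_r$. In $\Pi_c$, suppose that every $[\varphi\le1/n]$ is unbounded. By the uniform boundedness principle, some $u_n\in X^*$ with $\|u_n\|\le1/n$ is unbounded below on that set. The problems $(f+u_n,\sigma^{1/n})$ converge to $\pi$ and have value $-\infty$, a contradiction. ∎

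**Theorem 3.** *For $\pi\in\Pi_c$ the following statements are equivalent:*

*(i) $\vartheta$ is continuous at $\pi$;*

*(ii) (Q) holds and $\mathcal L(\pi,\mu)$ is bounded for some $\mu>v$;*

*(iii) $\vartheta$ is finite and Lipschitz on a neighborhood of $\pi$ in $\Pi_c$.*

*Proof.* Theorems 1 and 2 give (i)⇒(ii), and (iii)⇒(i) is trivial.

Assume (ii), and take $m,\rho$ from Lemma 5. By (4.4), $[\varphi\le2\varepsilon]$ is bounded for some $\varepsilon>0$. By Theorem 1 and Lemma 4, there are $k\ge m$ and a neighborhood $U$ of $\pi$ such that, for $\pi'\in U$,
$$\vartheta(\pi')<v+\varepsilon,\qquad\mathcal L(\pi',v+\varepsilon)\subset kB,\qquad d_k(\pi,\pi')<\rho/4 .$$
Choose $b\ge0$ with $f\ge v-b$ on $kB$. Then $f'\ge v-b-1$ on $kB$, so $\vartheta$ is finite on $U$.

Let $\pi',\pi''\in U$, $\eta>d_k(\pi',\pi'')$ and $x\in\mathcal L(\pi'',v+\varepsilon)$. Lemma 5, with $\eta$ in place of $\varepsilon$, yields
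$$\vartheta(\pi')\le f'(x)+\lambda(b+3)\le f''(x)+\eta+2\eta(b+3)/\rho .$$
Take the infimum over $x$ and $\eta$, and interchange $\pi'$ and $\pi''$. Since $d_k(\pi',\pi'')<1$, (3.1) gives
$$|\vartheta(\pi')-\vartheta(\pi'')|\le2^k\big(1+2(b+3)/\rho\big)\,d(\pi',\pi'').\qquad∎$$

## 6. Joint stability of the optimal value and the optimal set

Consider the condition

(W) *every sequence with $\varphi(x_n)\to0$ has a convergent subsequence.*

**Theorem 4.** *Let $\Pi_\diamond$ be any of $\Pi_c,\Pi_q,\Pi_r$, and let $\pi\in\Pi_\diamond$ have finite value. The following statements are equivalent:*

*(i) $\vartheta$ is continuous at $\pi$, $\mathcal F^{opt}$ is usc at $\pi$, and $S$ is compact;*

*(ii) $\pi$ is qualified in $\Pi_\diamond$ and satisfies (W).*

*They imply $S\ne\emptyset$. In $\Pi_c$ they imply that $\vartheta$ is Lipschitz near $\pi$, and they are also equivalent to:*

*(iii) (4.1) holds, and every sequence in $\mathcal F(\sigma)$ with $f(x_n)\to v$ has a convergent subsequence.*

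*Proof.* (ii)⇒(i). By (W), $S$ is nonempty and compact, and $[\varphi\le\varepsilon]$ is bounded for some $\varepsilon>0$. If (4.3) failed, there would be $\eta>0$ and $x_n\in\mathcal F(\sigma^{1/n})$ with $f(x_n)\le v-\eta$. By (W) this sequence would have a cluster point in $S$, contrary to the lower semicontinuity of $f$. Theorems 1 and 2 now show that $\vartheta$ is continuous at $\pi$.

Let $\pi_n\to\pi$ and $z_n\in\mathcal F^{opt}(\pi_n)$. Then $f^n(z_n)\to v$, so $(z_n)$ is bounded by Lemma 4, and $\varphi(z_n)\to0$ by (3.2). By (W) and Lemma 1, $\mathcal F^{opt}$ is usc at $\pi$.

(i)⇒(ii). The qualification follows from Theorem 1. Let $\varphi(x_n)<\varepsilon_n\to0$, and put $\sigma_n=\sigma^{\varepsilon_n}$. Then $x_n\in\mathcal F(\sigma_n)$ and $v_n:=\vartheta(f,\sigma_n)\to v$. Hence $0\le\eta_n:=f(x_n)-v_n\to0$.

We claim that, for large $n$, there are $\pi_n\to\pi$ in $\Pi_\diamond$ and $z_n\in\mathcal F^{opt}(\pi_n)$ with $\|z_n-x_n\|\to0$. In $\Pi_c$ this is Lemma 3. In $\Pi_q$ and $\Pi_r$ take $\pi_n=(f^n,\sigma_n)$ with
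$$f^n=\min\{f,\ \max\{v_n,\ f-\eta_n\}\}.$$
This is a continuous nondecreasing function of $f$, so it is lsc, and it is quasiconvex if $f$ is. Moreover $f-\eta_n\le f^n\le f$, $f^n\ge v_n$ on $\mathcal F(\sigma_n)$, and $f^n(x_n)=v_n$. So $z_n=x_n$ proves the claim.

Upper semicontinuity now gives $S\neq\emptyset$ and $d_S(z_n)\to0$. Since $S$ is compact, $(x_n)$ has a convergent subsequence.

Finally, consider $\Pi_c$. The Lipschitz property follows from Theorem 3, and (ii)⇒(iii) is clear. Assume (iii), so that (Q) holds by Remark 1, and let $\varphi(x_n)<\varepsilon_n\to0$. The points $\hat x_n$ in (4.4) form a feasible minimizing sequence. Along a convergent subsequence of it, (4.4) gives $\|x_n-\hat x_n\|\to0$. Thus (W) holds. ∎

**Remark 2.** Theorem 4 contains [8, Theorem 8] in each of the three spaces. If $f$ is usc and $\mathcal F$ is lsc at $\sigma$, then $\vartheta$ is usc at $\pi$ by [8, Theorem 3(i)], whose proof applies to any subspace. So $\pi$ is qualified. Uniform compact-boundedness gives (W) through (3.3). The next example shows that the inclusion is strict.

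**Example 1.** Let $X=\ell^2$, $T=\emptyset$, $f(x)=\sum_i|x_i|$ and $C=\{x:x_1=1\}$. Then $\operatorname{dom}f-C=X$, and every feasible minimizing sequence converges to $e_1$. So statement (i) of Theorem 4 holds in $\Pi_c$, and also in $\Pi_q$. Here $f$ is not usc, and both $\operatorname{dom}f$ and $C$ have empty interior. No set $\mathcal L(\pi,1+\varepsilon)$ with $\varepsilon>0$ is compact, since it contains $e_1+\varepsilon e_n$ for all $n\ge2$.

In $\Pi_r$ we can dispense with the compactness of $S$ and with the qualification.

**Theorem 5.** *Let $\pi\in\Pi_r$ have finite value.*

*(i) $\mathcal F^{opt}$ is usc at $\pi$ if and only if every sequence in $X\setminus S$ such that*

$$\psi(x_n)\to0\quad\text{and}\quad\limsup f(x_n)\le v^+\tag{6.1}$$

*has a cluster point in $S$. In that case $\vartheta$ is lsc at $\pi$.*

*(ii) $\vartheta$ is continuous and $\mathcal F^{opt}$ is usc at $\pi$ if and only if $v^+=v$ and every sequence in $X\setminus S$ with $\varphi(x_n)\to0$ has a convergent subsequence.*

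*Proof.* (i) If $\pi_n\to\pi$ and $x_n\in\mathcal F^{opt}(\pi_n)$, then (6.1) holds by (3.2) and Theorem 1. By Lemma 1, it suffices to show that every sequence satisfying (6.1) arises in this way, up to finitely many terms.

Such a sequence is bounded. Put $\mu_n=\min\{f(x_n),v^+\}-1/n$, so that $\mu_n<v^+$ and $f(x_n)-\mu_n\to0$. By Theorem 1 there are $\pi_n\to\pi$ with $\vartheta(\pi_n)>\mu_n$. Modify $\pi_n$ at the single point $x_n$:

- add $x_n$ to $C_n$;
- replace each $f^n_t(x_n)$ by $\min\{f^n_t(x_n),0\}$;
- replace $f^n(x_n)$ by $\min\{f^n(x_n),\mu_n\}$.

The sizes of these changes tend to $0$, uniformly in $t$. So the new problems converge to $\pi$, and they lie in $\Pi_r$ for large $n$. Their feasible sets are $\mathcal F(\sigma_n)\cup\{x_n\}$, and $x_n$ is optimal.

If (4.3) failed, there would be $\eta>0$ and $x_n\in\mathcal F(\sigma^{1/n})$ with $f(x_n)\le v-\eta$. This sequence lies outside $S$, satisfies (6.1), and has no cluster point in $S$. So the upper semicontinuity of $\mathcal F^{opt}$ implies (4.3), and $\vartheta$ is lsc by Theorem 2.

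(ii) When $v^+=v$, (6.1) means $\varphi(x_n)\to0$. Apply (i) and Theorem 1. ∎

## 7. Upper semicontinuity of the optimal set mapping for convex problems

In this section the parameter space is $\Pi_c$. Lemma 3, applied with $\sigma_n=\sigma$, shows that $\pi$ is a limit of solvable problems. So $\mathcal F^{opt}$ can be usc at $\pi$ only if $S\ne\emptyset$, which we assume from now on.

We shall use the following perturbation. Let $h$ be lsc and convex with $RB\cap\operatorname{dom}h\ne\emptyset$. For $z\in X$ and $\alpha\in\mathbb R$, put
$$h_{R,z,\alpha}(x):=\inf\{(1-\lambda)h(y)+\lambda\alpha:\ y\in RB\cap\operatorname{dom}h,\ \lambda\in[0,1],\ x=(1-\lambda)y+\lambda z\}.$$
This function is convex, is at most $h$ on $RB$, and is at most $\alpha$ at $z$.

It is also lsc, and the infimum is attained when finite. Indeed, suppose that $(1-\lambda_j)y_j+\lambda_jz\to x$ and $\lambda_j\to\lambda$. If $\lambda<1$, then $(y_j)$ converges, and we use the lower semicontinuity of $h$. If $\lambda=1$, then $x=z$, and we use that $h$ is bounded below on $RB$. In the same way, $\operatorname{conv}(\{z\}\cup E)$ is closed when $E$ is bounded, closed and convex.

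### 7.1. Bounded sequences of solutions

For $A\subset X$ write $]z,A]:=\{z+\lambda(a-z):a\in A,\ 0<\lambda\le1\}$. Given $z\in D$ and $\varepsilon>0$, put
$$A_f=[f\le f(z)-\varepsilon]\cap\varepsilon^{-1}B,\qquad A_t=[f_t\le-\varepsilon]\cap\varepsilon^{-1}B,$$
$$P_\varepsilon(z):=\ ]z,A_f]\ \cap\ \bigcap_{t\in T}\,]z,A_t].$$
The directions from $z$ to $P_\varepsilon(z)$ are descent directions that respect the inequality constraints with a margin.

**Definition 2.** A point $z\in D$ is *$\varepsilon$-stationary* if
$$\varepsilon B\not\subset z+\operatorname{cone}(P_\varepsilon(z)-z)-(C\cap\varepsilon^{-1}B).$$
A sequence $(z_n)$ in $D$ is *stationary* if it is bounded, $\psi(z_n)\to0$, and $z_n$ is $\varepsilon_n$-stationary for some $\varepsilon_n\to0$.

This definition involves only the nominal data. For $T=\emptyset$ and $C=X$, the stationary sequences are the bounded minimizing sequences in $\operatorname{dom}f$.

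**Lemma 6.** *Up to finitely many terms, a bounded sequence $(z_n)$ is stationary if and only if $z_n\in\mathcal F^{opt}(\pi_n)$ for some $\pi_n\to\pi$ in $\Pi_c$.*

*Proof.* Let $(z_n)$ be stationary. For large $n$ write $z=z_n$, $\varepsilon=\varepsilon_n$, $R=1/\varepsilon$, and let $w\in\varepsilon B$ lie outside the set in Definition 2. Define
$$f^n=f_{R,z,f(z)-\varepsilon},\qquad f^n_t=(f_t+\varepsilon)_{R,z,0},\qquad C_n=\operatorname{conv}\big(\{z\}\cup((C\cap RB)+w)\big).$$
By convexity, on $RB$ we have $f-\varepsilon\le f^n\le f$ and $f_t-\psi(z)\le f^n_t\le f_t+\varepsilon$. Also $C_n\to C$. Thus $\pi_n\to\pi$. The point $z$ is feasible for $\pi_n$, and $f^n(z)=f(z)-\varepsilon$.

Suppose that $x\in\mathcal F(\sigma_n)$ and $f^n(x)<f^n(z)$. Then $x\ne z$. The definitions of $f^n$ and $f_t^n$ give $x\in\,]z,A_f]$ and $x\in\,]z,A_t]$ for all $t$, so $x\in P_\varepsilon(z)$. Moreover $x=z+\lambda(c+w-z)$ with $c\in C\cap RB$ and $\lambda>0$. Hence $w=z+\lambda^{-1}(x-z)-c$, contrary to the choice of $w$. So $z\in\mathcal F^{opt}(\pi_n)$.

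Conversely, let $z_n\in\mathcal F^{opt}(\pi_n)$ with $\pi_n\to\pi$. By (3.2) and a diagonal choice of $\varepsilon_n$, it suffices to fix $\varepsilon>0$ and to prove that $z=z_n$ is $\varepsilon$-stationary for all large $n$. Put $E_m=[f\le m]\cap[g\le m]\cap mB$. Then $D-C=\bigcup_m(E_m-(C\cap mB))$.

*Case 1: $D-C$ is meagre.* Fix $c_0\in C$. Since $P_\varepsilon(z)\subset D$, and $D$ and $C$ are convex,
$$z+\operatorname{cone}(P_\varepsilon(z)-z)-C\ \subset\ \bigcup_{j\in\mathbb N}\big((1-j)(z-c_0)+j(D-C)\big).$$
The right-hand side is meagre, so it does not contain $\varepsilon B$.

*Case 2: some $\operatorname{cl}(E_m-(C\cap mB))$ has nonempty interior.* Choose $k\ge\max\{m,1/\varepsilon,\sup\|z_n\|\}$. For large $n$ we have $d_k(\pi,\pi_n)<\varepsilon/2$ and, by Lemma 2, $\operatorname{int}(E_m-C_n)\ne\emptyset$. We may assume that $P_\varepsilon(z)\ne\emptyset$, since otherwise $z$ is $\varepsilon$-stationary.

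The convex set $G=[f^n<f^n(z)]\cap[g^n<0]$ is disjoint from $C_n$. It contains every $p\in P_\varepsilon(z)$. Indeed, $f^n<f^n(z)$ on $A_f$, so $f^n(p)<f^n(z)$. Also $f^n_t\le-\varepsilon/2$ on $A_t$ and $f_t^n(z)\le0$, so $f^n_t(p)\le-\varepsilon\|p-z\|/(4k)$ for all $t$.

Take $p\in G$. Since $f^n$ and $g^n$ are bounded above on $E_m$, we have $(1-\tau)p+\tau E_m\subset G$ for small $\tau>0$. Thus $G-C_n$ contains $(1-\tau)(p-z)+\tau(E_m-C_n)$, and so it has nonempty interior. Therefore some $u\in X^*$ of norm one separates $G$ and $C_n$. Since $z\in C_n\cap\operatorname{cl}G$, we may write
$$\langle u,p-z\rangle\ge0\ge\langle u,c'-z\rangle\qquad(p\in G,\ c'\in C_n).$$
It follows that $\langle u,c-z\rangle\le d_{C_n}(c)<\varepsilon/2$ for $c\in C\cap\varepsilon^{-1}B$. So $u>-\varepsilon/2$ on the set in Definition 2, which therefore does not contain $\varepsilon B$. ∎

Put $\chi:=\varphi$ if (Q) holds, and $\chi:=\psi$ otherwise. By (3.2) and Theorem 1, every bounded sequence $z_n\in\mathcal F^{opt}(\pi_n)$ with $\pi_n\to\pi$ satisfies $\chi(z_n)\to0$. The converse holds up to a vanishing error.

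**Lemma 7.** *If $(x_n)$ is bounded and $\chi(x_n)\to0$, then, for large $n$, there are $\pi_n\to\pi$ in $\Pi_c$ and $z_n\in\mathcal F^{opt}(\pi_n)$ with $\|z_n-x_n\|\to0$ and $f(z_n)\le f(x_n)$.*

*Proof.* Choose $\varepsilon_n\to0$ with $\chi(x_n)<\varepsilon_n<1$. If (Q) holds, apply Lemma 3 to the systems $\sigma^{\varepsilon_n}$, using (4.3).

Suppose that (Q) fails. Write $x=x_n$, $\varepsilon=\varepsilon_n$, $\tau=\varepsilon^{1/3}$ and $R=\tau^{-1/2}$. By Remark 1 there is
$$w\in\varepsilon B\setminus\big((\operatorname{dom}f\cap[g<0])-C\big).$$
Choose $c_0\in C$ with $\|x-c_0\|\le\varepsilon$, and define $q$ by $(1-\tau)(x-c_0)+\tau q=w$. Then $\|q\|\le2\tau^2$. Put
$$f^n_t=f_t-\varepsilon+\tau\|\cdot-x\|,\qquad C_n=\operatorname{conv}\big(\{x\}\cup((C\cap RB)+q)\big).$$
Then $\sigma_n\to\sigma$ and $x\in\mathcal F(\sigma_n)\cap\operatorname{dom}f$.

Let $y\in\mathcal F(\sigma_n)\cap\operatorname{dom}f$, and write $y=x+\lambda(c+q-x)$ with $c\in C\cap RB$ and $\lambda\in[0,1]$. If $\lambda<\tau$, then $\|y-x\|\le\tau(R+\|q\|+\|x\|)$.

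If $\lambda\ge\tau$, the point
$$y'=x+\tau(c+q-x)=(1-\tau)c_0+\tau c+w$$
belongs to $C+w$ and to $[x,y]\subset\mathcal F(\sigma_n)\cap\operatorname{dom}f$. The choice of $w$ forces $g(y')\ge0$. Since $g^n(y')\le0$, we get $\tau\|y'-x\|\le\varepsilon$. Hence $\|y-x\|\le\varepsilon/\tau^2=\tau$.

Thus $\operatorname{diam}(\mathcal F(\sigma_n)\cap\operatorname{dom}f)\to0$. As $f$ is bounded below on these sets, Lemma 3 applies. ∎

### 7.2. Solutions escaping to infinity

For a proper lsc convex function $h$, let $\nabla_+h(y;w)\in[-\infty,+\infty]$ be the one-sided derivative at $y\in\operatorname{dom}h$ in the direction $w$. In the spirit of [10], define
$$h^{[k]}(z):=\sup\{h(y)+\nabla_+h(y;z-y):\ y\in\operatorname{dom}h,\ \|y\|<k\}.$$
This function has a convex epigraph, is at most $h$, and is nondecreasing in $k$.

**Lemma 8.** *(i) Let $h^{[k]}(z)\le\beta\in\mathbb R$, $y\in\operatorname{dom}h$, $\lambda\in[0,1]$ and $x=(1-\lambda)y+\lambda z$. If $\|x\|,\|y\|<k$, then $h(x)\le(1-\lambda)h(y)+\lambda\beta$.*

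*(ii) If $\tilde h$ is convex, $d_{k+1}(h,\tilde h)\le\eta<+\infty$ and $\|z\|\ge k+1$, then $h^{[k]}(z)\le\tilde h(z)+4\eta\|z\|$.*

*Proof.* (i) Put $p(\tau)=h(y+\tau(z-y))$ for $\tau\in[0,\lambda]$. If $\tau>0$ and $p(\tau)<+\infty$, monotonicity of slopes gives
$$\beta\ge p(\tau)+(1-\tau)\frac{p(\tau)-p(0)}\tau,$$
that is, $p(\tau)\le(1-\tau)p(0)+\tau\beta$. By lower semicontinuity this inequality also holds at $\tau^*=\sup\operatorname{dom}p$. If $\tau^*<\lambda$, the derivative towards $z$ at the corresponding point would be $+\infty$, contrary to $h^{[k]}(z)\le\beta$. So $\tau^*=\lambda$.

(ii) We may assume that $\tilde h(z)<+\infty$. For $y\in\operatorname{dom}h$ with $\|y\|<k$, put $\lambda=1/\|z-y\|<1$ and $x=y+\lambda(z-y)\in(k+1)B$. Then
$$h(y)+\nabla_+h(y;z-y)\le\frac{h(x)-(1-\lambda)h(y)}\lambda\le\tilde h(z)+\frac{2\eta}\lambda\le\tilde h(z)+4\eta\|z\|.\qquad∎$$

Define
$$D_k:=\Big\{z:\ f^{[k]}(z)<+\infty,\ \sup_tf_t^{[k]}(z)<+\infty\Big\},\qquad\Gamma_k:=S\cap\operatorname{cl}(D_k\setminus S).$$
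The sets $D_k$ are convex, contain $D$, and decrease with $k$. The set $\Gamma_k$ is the boundary of $S$ relative to $D_k$. If $s\in S$ and $x\in D_k\setminus S$, the last point of $S$ on the segment $[s,x]$ belongs to $\Gamma_k$. Consequently,

$$d_S(x)=d_{\Gamma_k}(x)\qquad\text{for all }x\in D_k\setminus S.\tag{7.1}$$

**Lemma 9.** *If every $\Gamma_k$ is unbounded, then $\mathcal F^{opt}$ is not usc at $\pi$.*

*Proof.* Let $k\ge2$ be so large that $S$ meets $(k-1)B$, and put $\alpha=\inf_{kB}f\in\,]-\infty,v]$. Take $s\in\Gamma_k$ of large norm and $y\in D_k\setminus S$ with $\|y-s\|\le1$. Let $b$ be the last point of $S$ on $[s,y]$.

We have $f^{[k]}(b)\le v$, $\sup_tf_t^{[k]}(b)\le0$ and $b\in C$. By convexity, any $z\in\,]b,y]$ close enough to $b$ satisfies
$$z\notin S,\qquad f^{[k]}(z)\le v+1,\qquad\sup_tf_t^{[k]}(z)\le1,\qquad d_C(z)\le1/k .$$
By the choice of $s$ we can also arrange that $\|z\|\ge k+2k^2(v+1-\alpha)$. Let $\pi_k$ have the data
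$$f_{k-1,z,\alpha},\qquad(f_t)_{k-1,z,0}\quad(t\in T),\qquad[d_C\le1/k].$$

If $x=(1-\lambda)y'+\lambda z$ with $x,y'\in(k-1)B$, then $\lambda\le2k/(\|z\|-k)$. Hence $\lambda\le\lambda(v+1-\alpha)\le1/k$. By Lemma 8(i), each new function is at least the old one minus $1/k$ on $(k-1)B$. It is also at most the old one there. So $d_{k-1}(\pi,\pi_k)\le1/k$.

The point $z$ is feasible for $\pi_k$. It is optimal, because the new objective is at least $\alpha$ everywhere and at most $\alpha$ at $z$. We obtain points of $\mathcal F^{opt}(\pi_k)\setminus S$ with norms tending to infinity, and Lemma 1 applies. ∎

### 7.3. The characterization

Consider the conditions

(PS) *every stationary sequence in $X\setminus S$ has a cluster point in $S$;*

(M) *every bounded sequence with $\chi(x_n)\to0$ satisfies $d_S(x_n)\to0$.*

**Theorem 6.** *Let $\pi\in\Pi_c$ be solvable. Then $\mathcal F^{opt}$ is usc at $\pi$ if and only if (PS) holds and $\Gamma_k$ is bounded for some $k$. Moreover, (PS) implies (M).*

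*Proof.* Necessity follows from Lemmas 1, 6 and 9.

If (M) fails, Lemmas 7 and 6 produce a stationary sequence whose distance to $S$ is bounded away from zero. So (PS) implies (M).

Assume (PS) and $\Gamma_k\subset RB$. Let $\pi_n\to\pi$ and $z_n\in\mathcal F^{opt}(\pi_n)\setminus S$. If $(z_n)$ has a bounded subsequence, it has a cluster point in $S$ by Lemma 6 and (PS). By Lemma 1, it remains to exclude $\|z_n\|\to\infty$.

In that case Lemma 8(ii) gives $z_n\in D_k$ for large $n$. Fix $s\in S$. The last point $b_n$ of $S$ on $[s,z_n]$ lies in $\Gamma_k\subset RB$. So there is $x_n\in\,]b_n,z_n]$ with $\|x_n\|=R+1$. By (7.1), $d_S(x_n)\ge1$.

On the other hand, since $x_n\in[s,z_n]$, convexity gives
$$g^n(x_n)\le\max\{g^n(s),0\},\qquad d_{C_n}(x_n)\le d_{C_n}(s),\qquad f^n(x_n)\le\max\{f^n(s),\vartheta(\pi_n)\}<+\infty .$$
As $(x_n)$ is bounded, $\psi(x_n)\to0$. If (Q) holds, Theorem 1 also gives $\varphi(x_n)\to0$. Thus $\chi(x_n)\to0$, contrary to (M). ∎

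Since $\Gamma_k\subset S$, Theorems 3 and 6 characterize the conclusion of [8, Theorem 8] in $\Pi_c$ with no compactness assumption on $S$.

**Corollary 1.** *Let $\pi\in\Pi_c$ have finite value. Then $\vartheta$ is continuous and $\mathcal F^{opt}$ is usc at $\pi$ if and only if $S\neq\emptyset$, (4.1) and (PS) hold, and $\mathcal L(\pi,\mu)$ is bounded for some $\mu>v$.*

In the following cases stationary sequences can be eliminated from the criterion.

**Theorem 7.** *Let $\pi\in\Pi_c$ be solvable. If (M) holds and $\Gamma_k$ is compact for some $k$, then $\mathcal F^{opt}$ is usc at $\pi$. The converse holds in each of the following cases:*

*(a) $S$ is boundedly compact, for instance when $\dim X<\infty$;*

*(b) $\inf_Df<v$;*

*(c) $\inf_Xf=v$.*

*If $g$ is usc, or $g<+\infty$ on $\operatorname{dom}f$, then (b) or (c) holds.*

*Proof.* A stationary sequence in $X\setminus S$ satisfies $\chi(z_n)\to0$, by Lemma 6 and the observation following it. Then (M) and (7.1) give $d_{\Gamma_k}(z_n)\to0$. So (PS) holds if $\Gamma_k$ is compact, and Theorem 6 applies.

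Conversely, let $\mathcal F^{opt}$ be usc at $\pi$. By Theorem 6, (M) holds. Since the sets $\Gamma_k$ decrease, we can also fix $k$ such that $\operatorname{int}kB$ contains $\Gamma_k$ and meets $S$. We may assume that $\Gamma_k\neq\emptyset$. Lemma 8(i) with $\lambda=1$ gives $D_k\cap\operatorname{int}kB\subset D$, and hence $D\ne S$.

It suffices to prove that $S$ is boundedly compact in cases (b) and (c). Let $(s_n)$ be a bounded sequence in $S$.

In case (b), take $y\in D$ with $f(y)<v$, and put $x_n=s_n+(y-s_n)/n$. Then $\chi(x_n)\le\varphi(y)/n$ and $f(x_n)<v$. The points $z_n$ of Lemma 7 satisfy $f(z_n)<v$, so they lie outside $S$. By Lemma 1 they have a cluster point. Since $\|z_n-s_n\|\to0$, so does $(s_n)$.

In case (c), take $y\in D\setminus S$, and let $b_n$ be the last point of $S$ on $[s_n,y]$. Choose $x_n\in\,]b_n,y]$ with $\|x_n-b_n\|+\varphi(x_n)\le1/n$. Then $x_n\notin S$, and $x_n$ is optimal for $(\max\{f,v+1/n\},\sigma^{1/n})$. These problems converge to $\pi$ because $f\ge v$. By Lemma 1, $(x_n)$ has a convergent subsequence, and so does $(b_n)$. Finally,
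$$s_n=y+\kappa_n(b_n-y)\qquad\text{with }1\le\kappa_n\le\|s_n-y\|/d_S(y).$$
So $(s_n)$ has a convergent subsequence too.

For the last assertion, suppose that (c) fails, and take $y$ with $f(y)<v$ and $s\in S$. Under either assumption on $g$, the points of $]s,y]$ near $s$ belong to $D$. This gives (b). ∎

**Corollary 2.** *Let $\pi\in\Pi_c$ be solvable, with $f$ and $g$ usc, $\dim X\ge2$ and $S\ne X$. Then $\mathcal F^{opt}$ is usc at $\pi$ if and only if $S$ is compact and (M) holds. If moreover $\dim X<\infty$ and $f$ is real-valued, then (M) holds if and only if $C\cap[g<0]\ne\emptyset$ or $S=\mathcal F(\sigma)$.*

*Proof.* The set $D$ is open and contains $S$, so every $\Gamma_k$ is the boundary of $S$ in $X$. Suppose that this boundary is compact, and contained in $RB$. The connected set $X\setminus RB$ then lies either inside $S$ or outside $S$. The first option would give $S=X$ by convexity. So $S$ is bounded. It is therefore the convex hull of its boundary, and is compact by Mazur's theorem. The first assertion now follows from Theorem 7.

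In the finite-dimensional case with $f$ real-valued, (4.1) means $C\cap[g<0]\ne\emptyset$. Moreover $\chi$ is lsc, so (M) means $[\chi\le0]\subset S$. The set $[\chi\le0]$ is $S$ if (Q) holds, and $\mathcal F(\sigma)$ otherwise. ∎

The next example shows that the converse in Theorem 7 can fail outside cases (a)–(c). It also shows that the conclusion of [8, Theorem 8] can hold with a noncompact optimal set.

**Example 2.** Let $X=C=c_0$, $T=\{1\}$, $f(x)=x_1$ and $f_1=\delta_B-1$. Then $S=\{x\in B:x_1=-1\}$, and $\Gamma_k=S$ is not compact for any $k$.

Let $\pi'\in\Pi_c$ with $d_2(\pi,\pi')<1/4$. By convexity $\operatorname{dom}f_1'=B$, and by Lemma 2 we have $B\subset C'$. So $\mathcal F(\sigma')=B$. For $x\in S$ we have $f'(x)>f'(x-e_1)$, and hence $f'(x+\tau e_1)>f'(x)$ for all $\tau>0$. Every point of $B\setminus S$ has the form $x+\tau e_1$ with $x\in S$ and $\tau>0$. Thus $\mathcal F^{opt}(\pi')\subset S$, and $\mathcal F^{opt}$ is usc at $\pi$. By Theorem 3, $\vartheta$ is continuous at $\pi$.

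All the conditions in Theorems 1–5 depend on the inequality constraints only through $g$. No criterion of that kind can replace Theorem 6.

**Example 3.** Let $X=C=\mathbb R^2$, $f=0$, $T=\,]0,+\infty[$, and
$$H_t=\{x:tx_1+x_2/t\ge2\},\qquad S=\bigcap_tH_t=\{x:x_1>0,\ x_1x_2\ge1\}.$$
Consider first the constraints $f_t=\delta_{H_t}-1$, and then the constraints $f_t=\delta_S-1$. Both problems have $g=\delta_S-1$ and optimal set $S$. Both satisfy (M), because $D=S$.

In the first problem, the boundary line of every $H_t$ meets $\operatorname{int}2B$. Hence $f_t^{[2]}=+\infty$ outside $H_t$, so $D_2=S$ and $\Gamma_2=\emptyset$. By Theorem 7, $\mathcal F^{opt}$ is usc at this problem.

In the second problem, $D_k$ contains every point lying strictly inside all the tangent half-planes to $S$ at its boundary points in $kB$. By strict convexity and compactness, $D_k$ is therefore a neighborhood of every boundary point of $S$ outside $kB$. So each $\Gamma_k$ is unbounded, and $\mathcal F^{opt}$ is not usc at this problem.
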